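# Regret limits of scalar reference governors in online convex optimization for constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the dynamic regret of online gradient descent combined with a reference governor can be reduced by redesigning the governor. We consider convexly constrained linear systems with a given stabilizing feedback. We admit every deterministic, causal rule that moves the applied reference along the segment towards the current gradient iterate. For a fixed step size, we determine the best achievable coefficient of the path length up to a factor $n\sqrt m$ (for $n$ states and $m$ inputs) and constants independent of the dynamics. The upper bound is attained by a constant-gain first-order filter that occasionally pauses. The lower bound implies that the coefficient is at least of the order of the square root of the integrated absolute error of the step response. In a lightly damped example with time constant $\tau$ and costs of variable curvature, the best coefficient has order $\tau$ for the $\lambda$-contractive governor of Nonhoff, Köhler and Müller. It has order $\sqrt\tau$ for the best scalar governor, even with randomization and a free step size, whereas a two-tap input shaper achieves a bounded coefficient.

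*Keywords:* Control of constrained systems, dynamic regret, lower bounds, online convex optimization, reference governor

## 1. Introduction

Controllers based on online convex optimization (OCO) steer a system towards the optimal steady states of cost functions that are revealed one at a time. Nonhoff et al. (2023) enforce state and input constraints in this setting with a cascade. Online gradient descent (Zinkevich, 2003) produces a reference $r_t$, and a reference governor applies

$$v_t=v_{t-1}+\alpha_t(r_t-v_{t-1}),\qquad \alpha_t\in[0,1],\tag{1}$$

to the prestabilized system. Their governor maximizes $\alpha_t$ subject to a $\lambda$-contractive set. They prove that $\alpha_t$ is bounded away from zero. From this they deduce that the dynamic regret is at most $K_0+K_\eta P_T$, where $P_T$ is the path length of the optimal steady states.

The approach has been extended to nonlinear systems (Nonhoff et al., 2024) and to disturbances (Nonhoff et al., 2026). The latter work names governors other than (1) as a topic for future research. Linear growth in $P_T$ is unavoidable even without constraints (Li et al., 2019), so what can be improved is the coefficient $K_\eta$. The lower bounds of Li et al. (2019) and Nonhoff et al. (2024) do not identify the part of this coefficient that is due to the structure (1).

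Governors of the form (1) are called scalar. Their interpretation as first-order low-pass filters with adjustable bandwidth is classical, compare Gilbert et al. (1995) and the survey by Garone et al. (2017). It is also classical that suitably timed reference increments cancel each other's oscillations, which is the principle of input shaping (Smith, 1957; Singer and Seering, 1990). Since (1) permits arbitrarily timed increments, one may expect a good rule for $\alpha_t$ to be far better than a constant one.

We show that this expectation fails in the worst case. The cost functions can place $r_t$ at $v_{t-1}$ at any time, which stops the governor in the middle of its maneuver. Hence, every initial part of a maneuver must be cheap. An averaging argument then shows that a constant-gain filter has an almost equally cheap step response. For a given stabilizing feedback and under the assumptions of Section 2, we obtain the following results.

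- For a fixed step size, the best coefficient among deterministic scalar governors equals an explicit quantity $\Lambda$, up to a factor $n\sqrt m$ and constants independent of the dynamics (Corollary 9).
- Let $J_1$ be the integrated absolute error of the step response. Every deterministic scalar governor has a coefficient of order at least $\sqrt{J_1}$ for a fixed step size, and at least $J_1^{1/3}$ for any admissible step size (Theorem 8).
- In a two-dimensional example, the $\lambda$-contractive governor, the best scalar governor and an input shaper have coefficients of order $\tau$, $\sqrt\tau$ and at most $1$, respectively (Theorem 11).

To our knowledge, these are the first regret lower bounds specific to the class (1).

Section 2 states the problem, and Section 3 introduces $\Lambda$ and the proposed governor. Section 4 proves the upper and lower bounds. Section 5 contains the example, and Section 6 concludes.

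*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\mathcal B$ is the closed unit ball. The Minkowski sum is $\oplus$, and $\mathbf 1_I$ is the indicator sequence of a set $I$ of integers. We write $\partial v_t:=v_t-v_{t-1}$ and use $0^0=1$.

## 2. Setting

We consider a linear system with input $u_t=v_t+Kx_t$, where the feedback $K$ is given and $A_K=A+BK$ is Schur stable:

$$x_{t+1}=A_Kx_t+Bv_t,\qquad y_t=Cx_t+Dv_t\in\mathcal Y .$$

Here, $x_t\in\mathbb R^n$ and $v_t\in\mathbb R^m$. Let $S_K=(I-A_K)^{-1}B$, $D_s=CS_K+D$ and $\mathcal S_v=\{v:D_sv\in\mathcal Y\}$. The error $e_t=x_t-S_Kv_t$ satisfies

$$e_t=A_K^te_0-\sum_{i=1}^tA_K^{t-i}S_K\,\partial v_i,\qquad y_t=D_sv_t+Ce_t.\tag{2}$$

References are restricted to a compact, convex set $\bar{\mathcal S}_v$, and $\Pi$ denotes the projection onto it.

**Assumption 1.** $\mathcal Y$ is compact and convex with diameter at most $\Delta_y$, and $\mathcal S_v$ has diameter at most $\Delta$. Moreover, $\rho\mathcal B\subseteq\bar{\mathcal S}_v$ and $D_s\bar{\mathcal S}_v\oplus\delta\mathcal B\subseteq\mathcal Y$ for some $\rho,\delta>0$.

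The map $(u,x)\mapsto(v,e)$ is a linear bijection, and we write the costs as functions $\ell_t(v,e)$.

**Assumption 2.** The cost sequence is arbitrary within the following class, where $k_x>0$, $0<\alpha_v\le l_v$ and $k_v\ge2l_v\Delta$. Each $\ell_t$ is convex and satisfies
$$|\ell_t(v,e)-\ell_t(\tilde v,\tilde e)|\le k_v\|v-\tilde v\|+k_x\|e-\tilde e\|$$
on $\{(v,e):D_sv+Ce\in\mathcal Y\}$. The function $\ell_t(\cdot,0)$ is $\alpha_v$-strongly convex and $l_v$-smooth on $\mathcal S_v$.

Lipschitz continuity in $(u,x)$, as assumed by Nonhoff et al. (2023), implies this condition with the constants $k_v,k_x$ from their proof. The converse holds with a factor that depends only on $\|K\|$ and $\|S_K\|$. The inequality $k_v\ge2l_v\Delta$ ensures that the class contains the quadratic costs used in Section 4.

The reference is generated by

$$r_{t+1}=\Pi\big(r_t-\gamma\nabla_v\ell_t(r_t,0)\big),\qquad 0<\gamma\le\frac2{\alpha_v+l_v},\tag{3}$$

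with $v_0=r_0\in\bar{\mathcal S}_v$. We set $\mu:=\gamma\alpha_v\in(0,1]$. With $\eta_t:=\arg\min_{r\in\bar{\mathcal S}_v}\ell_t(r,0)$, the dynamic regret and the path length are

$$\mathcal R_T:=\sum_{t=0}^T\big(\ell_t(v_t,e_t)-\ell_t(\eta_t,0)\big),\qquad P_T:=\sum_{t=1}^T\|\partial\eta_t\|.$$

**Definition 1.** A *scalar governor* chooses $\alpha_t$ in (1) as a function of the problem data, the initial condition and $\ell_0,\dots,\ell_{t-1}$. It *achieves the coefficient* $K_\eta\geq 0$ if the following holds for every steady initial condition $x_0=S_Kr_0$. There is $K_0<\infty$ such that, for all cost sequences, the constraints hold at all times and

$$\mathcal R_T\le K_0+K_\eta P_T\quad\text{for all }T.\tag{4}$$

The infimum of the coefficients achieved by scalar governors is $K_\eta^\star$.

Governors are deterministic unless stated otherwise. A randomized governor may also use a random seed. In that case, (4) is required in expectation for each fixed cost sequence.

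The scheme of Nonhoff et al. (2023) is a scalar governor, which we call the *$\lambda$-governor*. For $\lambda$ strictly between the spectral radius of $A_K$ and one, it takes the largest $\alpha_t$ for which $(v_t,e_t)$ lies in
$$\mathcal O_\infty^\lambda=\{(v,e):D_sv+C(A_K/\lambda)^ke\in\mathcal Y\ \ \forall k\ge0\}.$$
The origin is an interior point of this set.

Assumptions 1 and 2 hold throughout. The symbols $c,\bar c$ denote positive constants that may change between occurrences. They depend only on $\alpha_v,l_v,k_v,k_x,\rho,\Delta,\delta,\Delta_y$ and $\|C\|$, and not otherwise on $A_K$, $B$, $n$, $m$ or $\gamma$.

## 3. OCO-based control using a pausing filter

### 3.1 The filtered step response

For $\alpha\in(0,1]$, let $h^\alpha_t=\alpha(1-\alpha)^t$ for $t\ge0$, let $h^\alpha_t=0$ for $t<0$, and define

$$E_t^\alpha:=\sum_{k=0}^th^\alpha_{t-k}A_K^kS_K .$$

Up to its sign, $E^\alpha_td$ is the error caused by a reference step $d$ if $\alpha_t\equiv\alpha$. Its integrated size and its peak at the constraint output are

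$$J(\alpha):=\max_{\|d\|=1}\sum_{t\ge0}\|E_t^\alpha d\|,\qquad H(\alpha):=\sup_{t\ge0}\|CE_t^\alpha\|.$$

In particular, $J_1:=J(1)$ is the integrated absolute error of the unfiltered step response. The quantity that governs the regret is

$$\Lambda:=\inf_{\alpha\in(0,1]}\Big\{\frac{1+H(\alpha)}{\alpha}+J(\alpha)\Big\}\ \ge 1.\tag{5}$$

**Lemma 2.**

(i) If $\alpha'\le\alpha$, then $J(\alpha')\le J(\alpha)$ and $H(\alpha')/\alpha'\le H(\alpha)/\alpha+\|C\|J(\alpha)$.

(ii) $J(\alpha)\ge\alpha J_1/2$, and hence $\Lambda\ge\sqrt{2J_1}$.

(iii) Suppose $\|(I-A_K)^{-1}\|\le\nu$ and $\sup_t\|A_K^tS_K\|\le\nu$ for some $\nu\ge1$. Then $\Lambda\le\bar c\,\nu^2(1+\sqrt{J_1})$.

*Proof.* (i) Comparing generating functions gives
$$E^{\alpha'}_t=\frac{\alpha'}{\alpha}E^\alpha_t+\Big(1-\frac{\alpha'}\alpha\Big)\sum_{k=0}^{t-1}h^{\alpha'}_{t-1-k}E^\alpha_k .$$
Both claims follow, because $h^{\alpha'}$ is nonnegative, sums to one and is bounded by $\alpha'$.

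(ii) Use $\alpha A_K^tS_K=E^\alpha_t-(1-\alpha)E^\alpha_{t-1}$, where $E^\alpha_{-1}=0$, and $1/\alpha+\alpha J_1/2\ge\sqrt{2J_1}$.

(iii) For $\alpha\le1/(2\nu)$, the inverse of $(1-\alpha)I-A_K$ has norm at most $2\nu$, and
$$E_t^\alpha=\alpha\big((1-\alpha)I-A_K\big)^{-1}\big((1-\alpha)^{t+1}I-A_K^{t+1}\big)S_K .$$
Thus, $J(\alpha)\le2\nu(\nu+\alpha J_1)$ and $H(\alpha)\le4\nu^2\|C\|\alpha$. Choose $\alpha=1/(2\nu+\sqrt{J_1})$. $\square$

### 3.2 OCO scheme with a pausing filter

A constant gain alone may violate the constraints, since repeated changes of $r_t$ can excite a resonance. Algorithm 1 therefore pauses when $r_t$ has moved too much within a block of time steps. We choose the block length

$$N:=\Big\lceil 2\Lambda+\frac{24\Delta}{\delta}\Big(1+\|C\|+3\sqrt{2m}\,(n+1)\|C\|\Big)\Lambda\Big\rceil\le\bar c\,n\sqrt m\,\Lambda.\tag{6}$$

> **Algorithm 1: OCO with a pausing filter**
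>
> Choose $t_0\geq0$ such that $\|CA_K^te_0\|\le\delta/2$ for all $t\ge t_0$. Divide the times $t>t_0$ into consecutive blocks of length $N$. Apply $u_0=r_0+Kx_0$. At each time $t\ge1$:
>
> **OCO:** Compute $r_t$ by (3).
>
> **Governor:** Set $\alpha_t=1/N$ if $t>t_0$ and the sum of $\|\partial r_i\|$ over the times $i\le t$ in the current block is at most $\Delta$. Otherwise, set $\alpha_t=0$. Compute $v_t$ by (1).
>
> **Control input:** Apply $u_t=v_t+Kx_t$.

We allow every *admissible* initial condition, meaning that $D_sr_0+CA_K^te_0\in\mathcal Y$ for all $t\geq 0$. This includes the steady initial conditions, for which $t_0=0$ can be used.

## 4. Theoretical analysis

We begin with estimates that hold for every scalar governor. Let $P^r_T:=\sum_{t=1}^T\|\partial r_t\|$.

**Lemma 3.** We have $v_t\in\bar{\mathcal S}_v$ and
$$\sum_{t=1}^T\|\partial v_t\|\le P_T^r\le\frac{2(\Delta+P_T)}\mu.\tag{7}$$
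If the constraints hold, then
$$\mathcal R_T\le k_x\sum_{t=0}^T\|e_t\|+k_v\sum_{t=0}^T\|v_t-r_t\|+\frac{k_v(\Delta+P_T)}{\mu}.\tag{8}$$

*Proof.* The first claim follows from convexity. The update (3) satisfies $\|r_{t+1}-\eta_t\|\le(1-\mu)\|r_t-\eta_t\|$ (Nesterov, 2018, Theorem 2.2.14). Therefore, $\sum_{t=0}^T\|r_t-\eta_t\|\le(\Delta+P_T)/\mu$ and $\|\partial r_{t+1}\|\le2\|r_t-\eta_t\|$. This yields the second inequality in (7) and, with Assumption 2, also (8). The first inequality in (7) follows by summing
$$\|\partial v_t\|+\|r_t-v_t\|=\|r_t-v_{t-1}\|\le\|r_{t-1}-v_{t-1}\|+\|\partial r_t\|.\qquad\square$$

Next, we show that Algorithm 1 is safe. Inequality (10) in the proof is a discrete analogue of the Nikolskii-type inequalities of Borwein and Erdélyi (2006).

**Lemma 4.** For every admissible initial condition, Algorithm 1 ensures $y_t\in\mathcal Y$ for all $t\geq 0$.

*Proof.* Let $\alpha=1/N$, $\partial v_0:=0$ and $q_t:=(\partial v_t-(1-\alpha)\partial v_{t-1})/\alpha$ for $t\geq1$. Then $\partial v$ is the convolution of $h^\alpha$ and $q$, and (2) becomes
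$$e_t=A_K^te_0-\sum_{i=1}^tE^\alpha_{t-i}q_i.\tag{9}$$

Call a time $t\geq 1$ *active* if $\alpha_t=\alpha$, and regard time $0$ as inactive. At active times, $\partial v_t/\alpha=r_t-v_{t-1}$ and $(1-\alpha)\partial v_t/\alpha=r_t-v_t$. Hence:

- $q_t=\partial r_t$ if $t-1$ and $t$ are both active;
- $q_t=0$ if both are inactive;
- $\|q_t\|\le\Delta$ if exactly one is active, which we call a *switch*.

A block contains at most two switches, so the sum of $\|q_t\|$ over a block is at most $3\Delta$.

Let $G_k=CE_k^\alpha$. We claim that, for all $d\in\mathbb R^m$ and $k\ge N-1$,
$$\|G_kd\|\le\frac{n+1}N\sum_{|i-k|<N}\|G_id\|.\tag{10}$$
The pair $(E_k^\alpha d,(1-\alpha)^k)$ obeys an autonomous linear recursion. Thus, $(G_kd)_{k\geq0}$ belongs to a space $\mathcal V$ of sequences that is invariant under left shifts and has dimension at most $n+1$.

Restrict $\mathcal V$ to $\{0,\dots,N-1\}$ and use the norm $\|f\|_*=\sum_{k<N}\|f_k\|$. By Auerbach's lemma, the restricted space has a basis of unit vectors $f^j$ in which all coordinates of any $f$ are bounded by $\|f\|_*$. Consequently, $\|f_k\|\le\|f\|_*\sum_j\|f^j_k\|$. The factors $\sum_j\|f^j_k\|$ sum to at most $n+1$ over $k<N$, so one of them, at $k^*$ say, is at most $(n+1)/N$. Applying this to the sequence $(G_id)_i$ shifted by $k-k^*$ proves (10).

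For $d$ uniformly distributed on $\{\pm1/\sqrt m\}^m$, Khintchine's inequality with the optimal constant (Szarek, 1976) gives $\|G_k\|\le\sqrt{2m}\,\mathbb E\|G_kd\|$. Let $W_j=\{jN,\dots,(j+1)N-1\}$. For $j\ge1$ and $k\in W_j$, the sum in (10) stays within $W_{j-1}\cup W_j\cup W_{j+1}$. Therefore,
$$\sum_{j\ge0}\max_{k\in W_j}\|G_k\|\le H(\alpha)+3\sqrt{2m}\,\frac{n+1}{N}\|C\|J(\alpha).\tag{11}$$

Choose $\alpha^\circ$ for which the objective in (5) is at most $2\Lambda$. Since $N\ge2\Lambda\ge1/\alpha^\circ$, Lemma 2(i) yields
$$J(\alpha)\le2\Lambda,\qquad H(\alpha)\le2\Lambda(1+\|C\|)/N.\tag{12}$$

Any $N$ consecutive times meet at most two blocks. By (9), $\|Ce_t\|$ is thus at most $\|CA_K^te_0\|$ plus $6\Delta$ times the left-hand side of (11). By (6) and (12), this is at most $\delta$ for $t>t_0$, and Assumption 1 gives $y_t\in\mathcal Y$. For $t\le t_0$, the applied reference is constant and admissibility applies. $\square$

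**Theorem 5.** For every admissible initial condition, Algorithm 1 satisfies (4) with
$$K_\eta=\frac{k_v+4k_vN+6k_xJ(1/N)}\mu\le\frac{\bar c\,n\sqrt m\,\Lambda}{\mu}.$$

*Proof.* Let $F$ be the number of blocks in which a pause has begun by time $T$. Then $F\le P_T^r/\Delta$, and there are at most $2F+1$ switches. Hence, $\sum_{t\le T}\|q_t\|\le3P_T^r+\Delta$, and (9) gives
$$\sum_{t=0}^T\|e_t\|\le\sum_{t\ge0}\|A_K^te_0\|+J(1/N)(3P_T^r+\Delta).$$

At active times, $\|v_t-r_t\|\le N\|\partial v_t\|$. There are at most $t_0+FN$ inactive times in $\{1,\dots,T\}$, each with $\|v_t-r_t\|\le\Delta$. By (7),
$$\sum_{t=0}^T\|v_t-r_t\|\le2NP_T^r+t_0\Delta .$$
Insert both estimates into (8), and use (7), (6) and (12). $\square$

We now turn to lower bounds. For $p$ within distance $\Delta$ of $\bar{\mathcal S}_v$ and $\alpha_vI\preceq Q\preceq l_vI$, let $\varphi(v)=\frac12(v-p)^\top Q(v-p)$. We use the *test cost*

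$$\ell(v,e)=\min_{w}\{\varphi(w)+k_v\|v-w\|\}+k_x\|e\|.$$

Since $\|\nabla\varphi\|\le2l_v\Delta\le k_v$ on $\mathcal S_v$, the minimum equals $\varphi(v)$ there. Thus, test costs belong to the class in Assumption 2. Each term of the regret then satisfies

$$\ell_t(v_t,e_t)-\ell_t(\eta_t,0)\ge\tfrac{\alpha_v}2\|v_t-\eta_t\|^2+k_x\|e_t\|\ge0.\tag{13}$$

Unless stated otherwise, $Q=\alpha_vI$, and we identify the cost with its *target* $p_t$. In this case, $\eta_t=\Pi(p_t)$ and $r_{t+1}=\Pi((1-\mu)r_t+\mu p_t)$. In particular,

$$p_t=r_t+(r'-r_t)/\mu\quad\text{produces}\quad r_{t+1}=r'\in\bar{\mathcal S}_v.\tag{14}$$

**Lemma 6.** Suppose a possibly randomized scalar governor achieves $K_\eta$.

(i) If a target $p\in\bar{\mathcal S}_v$ is held after finitely many test costs, then $r_t\to p$, and $(v_t,e_t)\to(p,0)$ in probability.

(ii) $K_\eta\ge\alpha_v\rho/(128\mu)$.

*Proof.* (i) The convergence of $r_t$ is immediate. The path length is finite, so (4) and (13) show that $\mathbb E\|v_t-p\|^2$ and $\mathbb E\|e_t\|$ are summable.

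(ii) Start at the origin, fix a unit vector $d$, and repeat the following cycle. Hold $p=0$ until $\|r\|\le\rho/4$ and, with probability at least $1/2$, $\|v\|\le\rho/4$. Then use $p=\rho d$ for $\lfloor1/(4\mu)\rfloor+1$ steps. During these steps, $\|r\|\le\rho/2$. On the event just described, also $\|v\|\le\rho/2$. By (13), a cycle has expected regret at least $\alpha_v\rho^2/(64\mu)$, while its path length is $2\rho$. Let the number of cycles tend to infinity in (4). $\square$

The following lemma converts an arbitrary maneuver that is cheap to interrupt into a first-order filter. It uses the classical device of averaging over translations.

**Lemma 7.** Let $|\cdot|$ be a continuous, shift-invariant seminorm on $\ell^1(\mathbb Z)$. Let $w$ be supported on $\{1,\dots,L\}$ with $W:=\sum_tw_t>0$. If $|w\mathbf 1_I|\le M$ for every interval $I$, then, for all $\alpha\in(0,1]$,
$$|h^\alpha|\le(1+\alpha L)M/W.$$

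*Proof.* For $k\ge1$ and all $t$,
$$W\,\mathbf 1_{[0,k)}(t)=\sum_{j\in\mathbb Z}w_{t-j}\mathbf 1_{[0,k)}(t).$$
At most $k+L$ of the sequences on the right are nonzero, and each is a shift of some $w\mathbf 1_I$. Hence, $|\mathbf 1_{[0,k)}|\le(k+L)M/W$. The claim follows from
$$h^\alpha=\sum_{k\ge1}\alpha^2(1-\alpha)^{k-1}\mathbf 1_{[0,k)},\qquad\sum_{k\ge1}\alpha^2(1-\alpha)^{k-1}(k+L)=1+\alpha L.\qquad\square$$

We can now prove the main result.

**Theorem 8.** If a deterministic scalar governor achieves $K_\eta$, then there is a constant gain $\alpha\in(0,1]$ with
$$\frac1\alpha\le\bar cK_\eta,\qquad J(\alpha)\le\frac{72K_\eta}{k_x\mu},\qquad H(\alpha)\le\frac{8\Delta_y}{\rho\mu}.\tag{15}$$
Consequently,
$$K_\eta\ge c\max\Big\{\mu\Lambda,\ \sqrt{\mu J_1},\ \frac1\mu,\ J_1^{1/3}\Big\}.\tag{16}$$

*Proof.* Fix a unit vector $d$, and let $b$ be the boundary point of $\bar{\mathcal S}_v$ on the ray through $d$. Let $\hat n$ be a unit outward normal at $b$. Since $\rho\hat n\in\bar{\mathcal S}_v$, we have $\hat n^\top b\ge\rho$, and hence $\hat n^\top d\ge\rho/\Delta$.

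We describe points on the line through $d$ by the coordinate $\xi(b-zd):=z$. Set $s=\mu\rho$ and $a=b-sd$, and start in the steady state of $a$. All cost sequences below keep $r_t$, and therefore $v_t$, on the segment $0\le\xi\le s$. All targets lie within distance $\rho$ of $b$.

*Step 1: Removing the additive constant.* Consider all finite target sequences that keep $r_t$ on the segment and end with the target $a$. On this family, $\mathcal R-K_\eta P$ is bounded above by $K_0$. Choose a sequence for which it is within $K_\eta s>0$ of its supremum.

By (13), appending copies of $a$ does not decrease $\mathcal R-K_\eta P$. By Lemma 6(i), we may thus assume that $\xi(v)\ge3s/4$ at the first time after this sequence. We relabel that time as $t=0$.

Any finite continuation that keeps $r_t$ on the segment returns to the family when the target $a$ is appended. Its regret therefore satisfies
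$$\mathcal R^{\rm cont}\le K_\eta(P^{\rm cont}+s),\tag{17}$$
where $P^{\rm cont}$ is the length of the closed path $a,\eta_0,\eta_1,\dots,a$.

*Step 2: Forcing a maneuver.* Let $n_0=\lceil1/\mu\rceil$. For $0\le t<n_0$, choose $p_t$ on the line with
$$\xi(p_t)=\xi(r_0)\Big(1-\frac t{n_0}-\frac1{\mu n_0}\Big)\in[-s,s].$$
For $t\ge n_0$, choose $p_t=b+\rho\hat n$. Then $\xi(r_t)=\xi(r_0)(1-t/n_0)$ for $t\le n_0$, and $r_t=\eta_t=b$ for $t\ge n_0$.

The first $n_0$ targets move monotonically, and $\Pi$ is nonexpansive. Hence, the path from $a$ to $\eta_{n_0}=b$ has length at most $3s$, and $P^{\rm cont}\le4s$.

For $t\ge n_0$, the regret term is at least
$$\nabla\varphi(b)^\top(v_t-b)=\alpha_v\rho\,(\hat n^\top d)\,\xi(v_t)\ge\frac{\alpha_v\rho^2}{\Delta}\xi(v_t).$$
By (17), $\sum_{t\ge n_0}\xi(v_t)\le5K_\eta s\Delta/(\alpha_v\rho^2)$. Therefore, $\xi(v_L)\le s/4$ for some $L$ with
$$1\le L\le\bar L:=n_0+\Big\lceil\frac{20K_\eta\Delta}{\alpha_v\rho^2}\Big\rceil .$$
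The number $\bar L$ does not depend on $d$, and $\bar L\le\bar cK_\eta$ by Lemma 6(ii).

Write $\partial v_t=w_td$ for $1\le t\le L$, and set $w_t=0$ otherwise. Then $W=\sum_tw_t\ge s/2$.

*Step 3: Interrupting the maneuver.* For $k\in\{0,\dots,L\}$, use the targets of Step 2 up to time $k-1$. By causality, $v_0,\dots,v_k$ are unchanged. At time $k$, use (14) with $r'=v_k$; this target satisfies $|\xi(p_k)|\le s/\mu=\rho$. Afterwards, hold the target $v_k$.

Then $r_t=v_k$ for all $t>k$. By (1), $v_t=v_k$ for all $t\geq k$, whatever the governor chooses. Moreover,
$$P^{\rm cont}\le3s+2(s+\rho)+s\le8\rho .$$

Let $e^{(k)}_t$ be the resulting error. From (13), (17) and $s\le\rho$, we get the first of the two bounds
$$\sum_{t\ge0}\|e_t^{(k)}\|\le\frac{9K_\eta\rho}{k_x},\qquad\sup_{t\geq0}\|Ce_t^{(k)}\|\le\Delta_y.\tag{18}$$
The second holds because $y_t$ and $D_sv_t$ both lie in $\mathcal Y$.

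*Step 4: Averaging.* For $f\in\ell^1(\mathbb Z)$, let $(\mathcal Gf)_t=\sum_{i\le t}A_K^{t-i}S_Kd\,f_i$. Define the continuous, shift-invariant seminorms
$$|f|_1=\sum_t\|(\mathcal Gf)_t\|,\qquad|f|_\infty=\sup_t\|C(\mathcal Gf)_t\|.$$
By (2), $\mathcal G(w\mathbf 1_{(j,k]})=e^{(j)}-e^{(k)}$ on $t\geq0$ for $0\le j\le k\le L$, and the left-hand side vanishes for $t<0$. Thus, (18) gives $|w\mathbf 1_I|_1\le18K_\eta\rho/k_x$ and $|w\mathbf 1_I|_\infty\le2\Delta_y$ for every interval $I$.

Apply Lemma 7 with $\alpha=1/\bar L$, for which $(1+\alpha L)/W\le4/(\mu\rho)$. Since $(\mathcal Gh^\alpha)_t=E_t^\alpha d$ and $d$ was arbitrary, we obtain (15).

Finally, (15) gives $\Lambda\le\bar cK_\eta/\mu$. With Lemma 2(ii), it also gives $J_1\le2J(\alpha)/\alpha\le\bar cK_\eta^2/\mu$. Lemma 6(ii) gives $1/\mu\le\bar cK_\eta$, and hence $J_1\le\bar cK_\eta^3$. This proves (16). $\square$

Theorems 5 and 8, together with Lemma 2, yield the announced characterization.

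**Corollary 9.** For every admissible step size,
$$c\,\mu\Lambda\le K_\eta^\star\le\bar c\,n\sqrt m\,\Lambda/\mu .$$
In particular, fix $n$, $m$ and $\mu$. Then $K_\eta^\star$ has order $\Lambda$. Over all systems that satisfy the hypothesis of Lemma 2(iii) with a common $\nu$, it has order $1+\sqrt{J_1}$.

The factor $n\sqrt m$ arises only in the proof of constraint satisfaction. The $\lambda$-governor, in contrast, does not attain the square root.

**Proposition 10.** For every $\lambda$, any coefficient achieved by the $\lambda$-governor satisfies $K_\eta\ge k_x\mu J_1/2$.

*Proof.* Let $d$ attain the maximum in $J_1$, and start at the origin. Using (14), let $r_t$ jump between $0$ and $\beta d$ every $L$ steps, with $p_t=r_t$ in between. Each jump contributes at most $2\beta/\mu$ to the path length.

If $v_t=r_t$ up to some time, then $\|e_t\|\le\beta J_1$ up to that time. For small $\beta>0$, induction therefore shows that $\alpha_t=1$ is always feasible and hence selected. By (2) and (13), the $L$ steps following a jump have regret at least
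$$k_x\beta\Big(J_1-2\sum_{i\ge L}\|A_K^iS_Kd\|\Big).$$
Let the number of jumps, and then $L$, tend to infinity. $\square$

## 5. Example

For $\tau\ge2$ and $\sigma=1-1/\tau$, consider two identical, lightly damped axes

$$x_{t+1}=-\sigma x_t+(1+\sigma)u_t,\qquad\|x_t\|\le2,\quad\|u_t\|\le2,\tag{19}$$

with $x_t,u_t\in\mathbb R^2$, $K=0$ and $\bar{\mathcal S}_v=\mathcal B$. Then $S_K=I$ and $J_1=\tau$. Assumption 1 holds with $\rho=\delta=1$, $\Delta=4$ and $\Delta_y=4\sqrt2$. The hypothesis of Lemma 2(iii) holds with $\nu=1$.

The bounds in Section 4 weaken for small step sizes. We now show that, for (19), neither a small step size nor randomization improves the orders, provided the curvature of the costs can vary.

**Theorem 11.** Consider (19) with $\alpha_v<l_v$. The lower bounds below hold for every admissible $\gamma$, and the upper bounds hold for $\gamma=2/(\alpha_v+l_v)$.

(i) Every possibly randomized scalar governor has $K_\eta\ge c\sqrt\tau$. Algorithm 1 achieves $K_\eta\le\bar c\sqrt\tau$.

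(ii) For every $\lambda$, the $\lambda$-governor has $K_\eta\ge c\tau$. With $\lambda=(1+\sigma)/2$, it achieves $K_\eta\le\bar c\tau$.

(iii) From steady initial conditions, the input shaper $v_t=(r_t+\sigma r_{t-1})/(1+\sigma)$ with $r_{-1}=r_0$ satisfies the constraints and (4) with $K_\eta\le\bar c$.

*Proof.* We first construct the costs for both lower bounds. Superscripts $1,2$ denote components. Let $\bar l=(\alpha_v+l_v)/2$ and $\chi=(l_v-\alpha_v)/(l_v+\alpha_v)$, so that $\mu\le\gamma\bar l\le1$. Let $\beta\in(0,1/2]$, let $L$ be even with $1/\mu\le L\le\tau/20$, and set $\zeta=\chi\beta/(2L)$. Starting at the origin, we repeat a cycle with three phases.

*Reset.* Hold $p=0$ until $\|r\|\le\mu\beta$, and use (14) to obtain $r=0$. Hold $p=0$ again until the event $\{\|v\|\le\zeta/20,\ \|e\|\le\zeta/20\}$ has probability at least $1/2$. This is possible by Lemma 6(i). Call this event a *good start*, and relabel its time as $t=0$.

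*Zigzag.* For $0\le t<L$, use
$$p_t=\eta_t=\Big(\frac{\beta t}L+\frac\beta{L\gamma\bar l},\ 0\Big)\in\mathcal B,$$
and choose $Q_t$ such that $r_t=(\beta t/L,(-1)^t\zeta)$ for $1\le t\le L$. To see that this is possible, let $g=p_t-r_t$ and $g'=\partial r_{t+1}/\gamma-\bar lg$. The first component of $g'$ vanishes, and
$$\|g'\|=\frac{|r^2_{t+1}-(1-\gamma\bar l)r_t^2|}\gamma\le\frac{2\zeta}\gamma\le\chi\bar l\|g\|.$$
Hence, a symmetric matrix $Z$ with $\|Z\|\le\chi\bar l$, namely a multiple of a reflection, maps $g$ to $g'$. Then $Q_t=\bar lI+Z$ has its spectrum in $[\alpha_v,l_v]$ and satisfies $\gamma Q_tg=\partial r_{t+1}$.

*Ending.* At time $L$, use (14) to obtain either $r_{L+1}=(\beta,\zeta)$ or $r_{L+1}=(\beta,-\zeta)$. Hold the target $r_{L+1}$ until time $\lfloor\tau/10\rfloor$.

Since $2\zeta/\mu\le\beta$, all targets lie in $\mathcal B$, and a cycle has path length at most $9\beta$.

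Assume a good start, and let $z_t=v_t^2/\zeta\in[-1,1]$. For $1\le t\le L$,
$$\partial z_t=\alpha_t\big((-1)^t-z_{t-1}\big),$$
so $(-1)^t\partial z_t\ge0$. All these increments therefore excite the mode $-\sigma$ in phase. Let $V=\sum_{t=1}^L|\partial z_t|$, and let $U$ be the total variation of $z$ during the ending. For $L\le t\le\tau/10$, we have $\sigma^t\ge0.9$, and (2) gives
$$|e^2_t|\ge\zeta\,(0.9V-U-0.05).\tag{20}$$

(i) The upper bound follows from Theorem 5 and Lemma 2(iii). For the lower bound, take $\beta=1/2$ and $L=24\lceil\sqrt\tau\rceil$. If $L<1/\mu$, Lemma 6(ii) proves the claim. It also does so if $L>\tau/20$, because $\tau$ is then bounded by an absolute constant.

Otherwise, we use the cycle above. Fix a realization of the seed with a good start. The values $\alpha_1,\dots,\alpha_L$ are the same for both endings. We distinguish two cases.

*Case 1:* $\sum_{t=1}^L\alpha_t\le6$. Divide $\{1,\dots,L\}$ into twelve equal windows. In one of them, $\sum\alpha_t\le1/2$, and hence $\prod(1-\alpha_t)\ge1/2$. The quantity
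$$f_t=r_t^1-v_t^1+\frac\zeta{20}\prod_{i=1}^t(1-\alpha_i)$$
satisfies $f_0\ge0$ and $f_t=(1-\alpha_t)(f_{t-1}+\beta/L)$. Thus, $f_t\ge\beta/48$ on the last $L/24$ times of this window. At these times,
$$\eta_t^1-v_t^1\ge r_t^1-v_t^1\ge\beta/48-\zeta/20\ge\beta/60 .$$
By (13), the cycle has regret at least $cL$ for both endings.

*Case 2:* $\sum_{t=1}^L\alpha_t>6$. If $|z_t|\le3/4$ for all $0\le t\le L$, then $V\ge6/4$. Otherwise, $V\ge(3/4-1/20)+(3/4-|z_L|)$. In both situations,
$$V-(1-|z_L|)\ge0.45 .$$
For the ending whose sign agrees with that of $z_L$ (either one if $z_L=0$), we have $U\le1-|z_L|\le1$. Then (20) gives $|e_t^2|\ge\zeta/4$ for $L\le t\le\tau/10$. By (13), the cycle has regret at least $c\zeta\tau\ge c\tau/L$.

Averaging over the seed and the two endings, we find a fixed ending for which the cycle has expected regret at least $c\sqrt\tau$. Repeating the cycle and using (4) proves (i).

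(ii) Let $L$ be the smallest even integer with $L\ge1/\mu$. If $L>\tau/20$, then $3/\mu>\tau/20$ and Lemma 6(ii) applies. Otherwise, use the cycle with the ending $r_{L+1}=r_L$.

As long as $v_t=r_t$, we have $\|v_t\|\le2\beta$ and $\|e_t\|\le4\beta\tau$. For small $\beta$, the $\lambda$-governor therefore always selects $\alpha_t=1$. Then $V\ge L$ and $U=0$, and (20) gives $|e_t^2|\ge\zeta L/2=\chi\beta/4$ for $L\le t\le\tau/10$. Each cycle has regret at least $c\beta\tau$ and path length at most $9\beta$, which proves the lower bound.

For the upper bound, we use the convexity argument of Nonhoff et al. (2023, Lemma 9). With $\omega=(r_t-v_{t-1})/4$, both $(v_{t-1},A_Ke_{t-1}/\lambda)$ and $(v_{t-1}+\omega,-\omega)$ lie in $\mathcal O_\infty^\lambda$. Their combination with weights $\lambda$ and $1-\lambda$ shows that $\alpha_t\ge(1-\lambda)/4=1/(8\tau)$. Hence, $\|v_t-r_t\|\le8\tau\|\partial v_t\|$. Moreover, $\sum_{t\le T}\|e_t\|\le\tau\sum_{t\le T}\|\partial v_t\|$ by (2). The claim follows from (7) and (8).

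(iii) By induction, $x_t=r_{t-1}$. Thus, $x_t,u_t\in\mathcal B$, and both $\|e_t\|$ and $\|v_t-r_t\|$ are at most $\|\partial r_t\|$. The bound on $P_T^r$ in (7) and the estimate (8) do not use (1), and they give the claim. $\square$

The shaper in (iii) is the classical one of Smith (1957). It is not a scalar governor, because $v_t$ lies between $r_{t-1}$ and $r_t$ rather than between $v_{t-1}$ and $r_t$.

**Remark 12.** For a fixed step size, the progress rate $\alpha_t\ge1/(8\tau)$ from the proof of (ii) has the best possible order. Suppose a scalar governor satisfies the constraints and guarantees $\alpha_t\ge\epsilon$ at all times. Starting at the origin, use (14) to produce $r_t=(0,(-1)^t\mu/2)$ for $t\geq1$.

Every two consecutive increments of $v^2$ then have total size at least $\epsilon\mu$, and all increments act in phase. Thus,
$$3\ge\limsup_t\|e_t\|\ge\frac{\epsilon\mu\sigma}{1-\sigma^2}\ge\frac{\epsilon\mu\tau}4,$$
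which gives $\epsilon\le12/(\mu\tau)$. Consequently, an analysis that bounds the lag by $1/\epsilon$, as in Nonhoff et al. (2023), cannot establish the optimal order $\sqrt\tau$ for any governor.

## 6. Conclusion

We have characterized the best path-length coefficient of online gradient descent with a deterministic scalar reference governor. For a given feedback and a fixed step size, a first-order filter with pauses is optimal up to a factor $n\sqrt m$ and constants independent of the dynamics. In this setting, no rule for $\alpha_t$ reduces the coefficient below the order of the square root of the integrated step-response error. To go below this order, one has to change the feedback $K$, the optimizer or the structure (1); in the example, a deadbeat feedback or an input shaper removes the oscillation.

We have not determined whether the factor $n\sqrt m$ is necessary. For general systems, the sharp dependence on the step size and the benefit of randomization also remain open.
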